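# How much can proximal MALA gain or lose against MALA?

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal Metropolis-adjusted Langevin algorithm (P-MALA) replaces the gradient step of MALA with a proximity mapping. This paper determines how far the substitution can change the step size that is usable in stationarity. The results cover all log-concave densities on $\mathbb R^n$, with no smoothness or product assumption. At fixed average acceptance rates, the step size of P-MALA is at most of order $n^{2/3}$ times that of MALA. Conversely, if MALA has acceptance rate $a$ at step size $\delta$, then P-MALA achieves any fixed rate below $a^2$ at a step size of order $n^{-1/3}\delta$. Both exponents are attained. The first is attained by a randomly perturbed Gaussian density. On this target, lazy P-MALA reaches a fixed accuracy from any warm start in $O(n^{1/3})$ iterations, whereas lazy MALA and random walk Metropolis need $\Omega(n)$ iterations from some warm start, whatever their step size. The results concern exact proximity mappings and do not account for the cost of evaluating them.

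## 1 Introduction

Many log-concave models used in high-dimensional statistics are not differentiable. For these models Pereyra (2016) introduced P-MALA, a Metropolis–Hastings algorithm whose Gaussian proposal is centred at a proximal point. He established its stability for light-tailed targets and reported large empirical gains over MALA on two non-smooth problems. He also suggested that step sizes suitable for MALA should generally suit P-MALA, and left the dependence on dimension for future work.

Subsequent scaling analyses have found the same exponents for the two algorithms. For smooth product targets, the step size is of order $n^{-1}$ for random walk Metropolis (RWM) and $n^{-1/3}$ for MALA (Roberts et al. 1997; Roberts and Rosenthal 1998). Pillai (2022) and Crucinio et al. (2023) obtain $n^{-1/3}$ for P-MALA on regular targets. On Laplace products, Crucinio et al. (2023) obtain $n^{-2/3}$ for both proximal and subgradient proposals. Worst-case lower bounds for MALA on smooth targets appear in Chewi et al. (2021) and Lee et al. (2021), and spectral gap estimates for non-smooth targets in Liu and Tong (2026). We know of no earlier result showing that P-MALA can be polynomially faster than MALA from a warm start, or comparing the two algorithms on an arbitrary log-concave target.

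In this paper we find the exact exponents of that comparison. Let $\delta_P(a)$ and $\delta_M(a)$ be the suprema of the step sizes at which P-MALA and MALA have stationary acceptance rate at least $a$. For every log-concave density on $\mathbb R^n$ and all rates $a,a'\in(0,1)$ with $a'<a^2$, we prove
$$
c\,n^{-1/3}\;\le\;\frac{\delta_P(a')}{\delta_M(a)}\;\le\;C\,n^{2/3},
$$
where $c$ and $C$ depend only on $a$ and $a'$. The upper bound does not need the condition $a'<a^2$. Two examples show that neither exponent can be improved.

The example attaining $n^{2/3}$ adds to a Gaussian potential a term that fluctuates very little but has a large and erratic gradient. This is an instance of the link between superconcentration and chaos (Chatterjee 2014), and the construction is related to the random polytopes of Nazarov (2003). Rough perturbations were used to slow down MALA by Plecháč and Simpson (2020) and Vogrinc and Kendall (2021), without requiring convexity. Here the potential stays convex, and its proximity mapping removes the roughness automatically.

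Section 2 introduces the notation. Section 3 proves the two comparison bounds, and Section 4 constructs the targets that attain them. Section 5 discusses the scope of the results.

## 2 Definitions and notation

### 2.1 Convex analysis

Throughout, $\pi\propto e^{-U}$ is a probability density on $\mathbb R^n$, where $U:\mathbb R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. We write $\gamma$ for the standard Gaussian law and its density, and $\hat z=z/|z|$, with $\hat0$ a fixed unit vector. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Definition 2.1 (Proximity mapping).** For $\delta>0$, let
$$p_\delta(x)=\operatorname*{argmin}_u\ \{U(u)+|u-x|^2/\delta\}.$$
This is the mapping $\operatorname{prox}^{\delta/2}_g$ of Pereyra (2016), with $g=-U$.

The displacement $b(x)=x-p_\delta(x)$ has two properties that we need.

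1. *Firm non-expansiveness:* $|b(x)-b(y)|^2\le\langle b(x)-b(y),x-y\rangle$. The Jacobian $B$ of $b$ exists almost everywhere, is symmetric, and satisfies $0\preceq B\preceq I$.
2. *Growth along $b$:* $U\{x+tb(x)\}\ge U(x)+2t|b(x)|^2/\delta$ for all $x\in\mathbb R^n$ and $t\ge0$.

Property 1 is standard (Bauschke and Combettes 2011, Ch. 12). For Property 2, note that $2b(x)/\delta$ is a subgradient of $U$ at $p_\delta(x)$, so $U(x)\ge U\{p_\delta(x)\}+2|b(x)|^2/\delta$. The claim follows by convexity on the ray from $p_\delta(x)$ through $x$, including when $U(x)=\infty$.

### 2.2 Metropolis-adjusted algorithms

A measurable drift $b$ and a step size $\delta$ define the proposal $q(x,\cdot)=\mathcal N\{x-b(x),\delta I\}$. The three algorithms correspond to
$$\text{RWM: } b=0,\qquad \text{MALA: } b=\tfrac\delta2\nabla U,\qquad \text{P-MALA: } b(x)=x-p_\delta(x).$$
The gradient exists $\pi$-almost everywhere, and the values assigned to it elsewhere are irrelevant. Put
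$$Q(x,y)=\pi(x)q(x,y),\qquad Q'(x,y)=Q(y,x),\qquad F=\min(Q,Q').$$
We regard these as measures on pairs $(X,Y)$. The measure $F$ of accepted moves is symmetric, and its marginals are at most $\pi$.

**Definition 2.2 (Acceptance rate and usable step size).** The acceptance rate is $\alpha=\iint F=1-\|Q-Q'\|_{TV}$. For the three algorithms we denote it by $\alpha_R(\delta)$, $\alpha_M(\delta)$ and $\alpha_P(\delta)$. We set $\delta_P(a)=\sup\{\delta:\alpha_P(\delta)\ge a\}$, and define $\delta_M(a)$ and $\delta_R(a)$ likewise.

We will often use the bounds
$$|\alpha_1-\alpha_2|\le2\|Q_1-Q_2\|_{TV},\qquad \|\mathcal N(u,I)-\mathcal N(0,I)\|_{TV}\le|u|/2.\tag{1}$$

**Definition 2.3 (Warm-start mixing time).** The lazy chain stays in place with probability $1/2$ and otherwise makes a Metropolis–Hastings step. Its mixing time $t_{\rm mix}(M,\varepsilon)$ is the number of iterations needed to come within total variation distance $\varepsilon$ of $\pi$ from every initial law bounded by $M\pi$.

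## 3 Comparison of P-MALA and MALA

### 3.1 Reducing the step size

Rescaling space multiplies all step sizes by the same factor. We may therefore assume that the given algorithm has $\delta=1$. Write $b_X=b(X)$, $b_Y=b(Y)$ and
$$D=b_Y-b_X,\qquad Z=Y-X+b_X,\qquad Z'=X-Y+b_Y.$$
Under $Q$, the vector $Z$ is standard Gaussian and independent of $X$. Under $Q'$, the vector $Z'$ is standard Gaussian and independent of $Y$. Tail and moment bounds under either law also hold under $F$.

We have $Z+Z'=b_X+b_Y$, $\ 2(Y-X)=Z-Z'+D$, and
$$|b_X|^2+|b_Y|^2=\langle b_X,Z\rangle+\langle b_Y,Z'\rangle+\langle D,Y-X\rangle.$$
With $N=\langle\hat b_X,Z\rangle$, $N'=\langle\hat b_Y,Z'\rangle$ and $\zeta=|Z|+|Z'|$, these identities give
$$|b_X|^2+|b_Y|^2\le N^2+N'^2+|D|\zeta+|D|^2.\tag{2}$$

Both comparison theorems use a pair of correlated proposals from the same state. For $0<s\le1$, put $\rho=1-s/2$ and $\tau=\sqrt{(1-\rho)/(1+\rho)}\le\sqrt s$. Draw $X\sim\pi$ and $Z_1,\xi\sim\gamma$ independently, and set
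$$Z_2=\rho Z_1+\sqrt{1-\rho^2}\,\xi,\qquad Y_i=X-b_X+Z_i.$$
Let $F_s$ be the law of $(X,Y_1,Y_2)$ weighted by $\varphi(X,Y_1)\varphi(X,Y_2)$, where $\varphi=F/Q$ is the acceptance probability. This measure is symmetric in $Y_1$ and $Y_2$. In the coordinates $(X,Y_1,\xi)$ it satisfies $F_s\le F\otimes\gamma\le Q'\otimes\gamma$.

The vectors $Z_1,Z_2$ are conditionally i.i.d. given a common Gaussian component. Jensen's inequality applied to $\varphi1_A$ therefore gives, for every set $A$ of pairs,
$$F_s\{(X,Y_1)\in A\}\ge F(A)^2.\tag{3}$$
Let $D_i$ and $Z_i'$ refer to the pair $(X,Y_i)$. Since $Z_1=2b(Y_1)-D_1-Z_1'$,
$$Y_2=Y_1-s\,b(Y_1)+(1-\rho)Z_1'+\sqrt{1-\rho^2}\,(\xi+\tau D_1).\tag{4}$$
The noise coefficients satisfy $(1-\rho)^2+(1-\rho^2)=s$.

**Lemma 3.1.** *Suppose that the drift $b$ has acceptance rate $\alpha$ at step size $1$. Then any drift $\tilde b$, used at step size $s\le1$, has acceptance rate at least $\alpha^2-2\mathcal I$, where*
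$$\mathcal I=\int\min\Big\{1,\ \sqrt s\,|D|+\frac{|\tilde b(Y)-s\,b_Y|}{\sqrt s}\Big\}\,dF.$$

*Proof.* Let $\tilde Q$ be the joint proposal law for $(\tilde b,s)$, and put
$$u=\tau D_1+\{\tilde b(Y_1)-s\,b(Y_1)\}/\sqrt{1-\rho^2}.$$
Suppose that $(X,Y_1)\sim Q'$ and that $\xi$ has conditional law $\mathcal N(-u,I)$. Then (4) shows that $(Y_1,Y_2)\sim\tilde Q$.

By (1) and $F_s\le F\otimes\gamma$, the $(Y_1,Y_2)$-marginal of $F_s$ is thus at most $\tilde Q$ plus a measure of mass at most $\mathcal I$. This marginal is symmetric, so the same holds with $\tilde Q'$ in place of $\tilde Q$. Its mass is at least $\alpha^2$ by (3). Hence $\min(\tilde Q,\tilde Q')$ has mass at least $\alpha^2-2\mathcal I$. ∎

**Lemma 3.2.** *If $\alpha_R(s)\ge a>0$, then $\alpha_R(\eta s)$ and $\alpha_M(\eta s)$ are at least $1-C\sqrt\eta/a$ for every $\eta>0$.*

*Proof.* Let $O(h)=\int\min\{\pi(x),\pi(x+h)\}\,dx$, so that $\alpha_R(s)=\mathbb E\,O(\sqrt s\,\xi)$ with $\xi\sim\gamma$. By Prékopa's theorem, $-\log O$ is convex. It is also even, finite near the origin, and zero there. Its directional derivative at the origin is therefore a seminorm $\|\cdot\|$.

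Convexity and the triangle inequality for total variation give
$$1-\|h\|\le O(h)\le e^{-\|h\|}.$$
Fatou's lemma gives $\|h\|\ge\frac12\int|\langle\nabla U,h\rangle|\,d\pi$. Thus $S=\mathbb E\|\xi\|$ satisfies $\int|\nabla U|\,d\pi\le CS$.

Every seminorm obeys the small-ball bound $\Pr(\|\xi\|< tS)\le Ct$ (Latała 1999). Hence $a\le\mathbb Ee^{-\sqrt s\|\xi\|}\le C/(\sqrt s\,S)$. At step size $\eta s$, RWM rejects with probability at most $\sqrt{\eta s}\,S$. By (1), MALA rejects with probability at most $C\sqrt{\eta s}\,S$. ∎

### 3.2 The largest possible gain

**Theorem 3.1.** *For $a,a'\in(0,1)$ there is a constant $C(a,a')$ such that every log-concave density on $\mathbb R^n$ satisfies*
$$\delta_P(a')\le C(a,a')\,n^{2/3}\min\{\delta_M(a),\delta_R(a)\}.$$

*Proof.* Consider P-MALA with $\delta=1$, and write $\|\cdot\|_k$ for the norm of $L^k(F)$. We will show that
$$\|b_X\|_4\le Cn^{1/3}.\tag{5}$$
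If $\alpha_P(1)\ge a'$, then (5) and Lemma 3.1 with $\tilde b=0$ give $\alpha_R(s)\ge a'^2/2$ at $s=c\,a'^4n^{-2/3}$. Lemma 3.2 then yields the theorem.

To prove (5), put $J=\|D\|_2$. This is finite because $b$ is Lipschitz and $\pi$ has moments of all orders.

*Step 1: bounding the drift by $J$.* Property 1 and the identity $2(Y-X)=Z-Z'+D$ imply $|D|\le\zeta$. Therefore
$$|D|^2\le|D|\zeta\le2\sqrt n\,|D|+\zeta(\zeta-2\sqrt n)_+.$$
By Gaussian concentration, the last term has $L^2(F)$ norm at most $C\sqrt n$. It follows from (2) that
$$\|b_X\|_4^2\le C\sqrt n\,(1+J).\tag{6}$$

*Step 2: integration by parts.* Fix $x$ with $\pi(x)>0$. Then
$$R:=\log(Q/Q')=U(y)-U(x)+H(y),\qquad H(y)=\tfrac12(|Z'|^2-|Z|^2).$$
Let $\Psi(r)=\int_r^\infty\min(1,e^{-u})\,du$, with $\Psi(\infty)=0$. This function is decreasing, continuously differentiable and 1-Lipschitz. It satisfies
$$-\Psi'(R)\,Q=F,\qquad \Psi(R)\,Q=(1+R_-)F,\qquad R_-=\max(-R,0).$$

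For $0\le t\le1/2$, the map $T_ty=y+tb(y)$ is a bi-Lipschitz bijection. A change of variables and Property 2 give
$$\int\Psi(R)\,q(x,y)\,dy\le\int\Psi\{U(y)-U(x)+2t|b(y)|^2+H(T_ty)\}\,q(x,T_ty)\det\{I+tB(y)\}\,dy,$$
with equality at $t=0$. The right derivative of the right side at $t=0$ is therefore non-negative. We may differentiate under the integral: the integrand vanishes where $U(y)=\infty$, and elsewhere its difference quotients are bounded by a polynomial times a Gaussian density.

At $t=0$, the argument of $\Psi$ has derivative
$$2|b_Y|^2-\langle Z+Z',b_Y\rangle+\langle Z',B(Y)b_Y\rangle=\langle D,b_Y\rangle+\langle Z',B(Y)b_Y\rangle.$$
Now integrate over $x\sim\pi$. Symmetry of $F$ gives $\int\langle D,b_Y\rangle\,dF=J^2/2$. With $\Delta=\langle Z,b_Y\rangle-\operatorname{tr}B(Y)$, we obtain
$$\tfrac12J^2\le\int|\langle Z',B(Y)b_Y\rangle|\,dF+\int(1+R_-)|\Delta|\,dF.\tag{7}$$

*Step 3: estimating (7).* Under $Q'$, the component of $Z'$ along $B(Y)b_Y$ is standard normal. By Cauchy–Schwarz, the first integral is at most $\|b_Y\|_2\le\|b_X\|_4$.

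For the second integral, put $d(X)^2=\mathbb E_Q(|D|^2\mid X)$. Gaussian integration by parts gives
$$\mathbb E_Q\{\operatorname{tr}B(Y)\mid X\}=\mathbb E_Q(\langle Z,D\rangle\mid X)\le\sqrt n\,d.$$
For a Lipschitz field $v$ of a standard Gaussian vector $Z$, one has $\mathbb E(\langle Z,v\rangle-\operatorname{div}v)^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\{(\nabla v)^2\}$ (Nualart 2006, Section 1.3). Since $B^2\preceq B$,
$$\mathbb E_Q(\Delta^2\mid X)\le\sigma^2:=1+2|b_X|^2+2d^2+\sqrt n\,d.$$

Given $X$, the variable $|D|$ is a 1-Lipschitz function of $Z$. Gaussian concentration thus gives $\|d-|D|\|_4\le C$. Together with $\|D\|_4\le2\|b_X\|_4$ and (6), this yields $\|\sigma\|_4^2\le C\sqrt n(1+J)$. Also $\|1+R_-\|_4\le C$, because $\mathbb E_Qe^{-R}\le1$. By Hölder's inequality, the second integral in (7) is at most
$$\|\Delta/\sigma\|_2\,\|\sigma\|_4\,\|1+R_-\|_4\le C\|\sigma\|_4.$$

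We conclude that $J^2\le Cn^{1/4}(1+J)^{1/2}$. Hence $J\le Cn^{1/6}$, and (6) gives (5). ∎

### 3.3 The largest possible loss

The drift of MALA need not be Lipschitz, so the reverse comparison requires a different argument. We obtain the necessary regularity from the fact that proposals are accepted.

**Theorem 3.2.** *For $a,a'\in(0,1)$ with $a'<a^2$ there is a constant $c(a,a')>0$ with the following property. If a log-concave density on $\mathbb R^n$ has $\alpha_M(\delta)\ge a$, then $\alpha_P(\delta')\ge a'$ for every $\delta'\le c(a,a')\,n^{-1/3}\delta$.*

*Proof.* Take $\delta=1$, so that $b=\nabla U/2$, and fix $\varepsilon\in(0,1/2)$. In this proof, $K$ denotes constants that depend only on $\varepsilon$. A statement holds for *most* pairs (or triples) if the $F$-measure (or $F_s$-measure) of its failure is bounded by a function of $\varepsilon$ alone that vanishes as $\varepsilon\to0$.

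*Step 1: a two-point inequality.* Let $\bar\pi(y)=\int Q(x,y)\,dx$. Let $G$ be the set of interior points of the support of $\pi$ at which $\bar\pi<\pi/\varepsilon$. This set is open, and $\pi(G^c)\le\varepsilon$. At points of differentiability define
$$\beta(y,h)=U(y+h)-U(y)-2\langle b(y),h\rangle\ge0.$$

Suppose that a measurable function $h$ satisfies $|h(y)|\le1$ and $y+h(y)\in G$ on a set $E$ of such points. For $y\in E$ and $h=h(y)$,
$$\int Q(x,y)\,e^{-\langle Z,h\rangle-|h|^2/2}\,dx=\bar\pi(y+h)\le\varepsilon^{-1}\pi(y)\,e^{U(y)-U(y+h)}.$$
Since $Z=2b_Y-D-Z'$, this implies
$$\int_{Y\in E}\exp\{\beta(Y,h)+\langle D+Z',h\rangle-\tfrac12|h|^2\}\,dQ\le\varepsilon^{-1}.$$
Under $Q'$, the variable $\langle Z',h(Y)\rangle$ is conditionally centred normal with variance at most one. Markov's inequality now shows that, for most pairs,
$$Y\in E\quad\Longrightarrow\quad\beta\{Y,h(Y)\}+\langle D,h(Y)\rangle\le K.\tag{8}$$

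To find suitable displacements, fix a unit vector $v$ and consider
$$G_v=\{y\in G:\ y+tv\notin G\text{ for all }t\in[\varepsilon,1]\}.$$
Each unit segment parallel to $v$ meets $G_v$ in a set of diameter at most $\varepsilon$. Integrating along these lines gives
$$\mathcal N(z,\sigma^2I)(G_v)\le C\varepsilon/\sigma\qquad(z\in\mathbb R^n,\ 0<\sigma\le1).\tag{9}$$

*Step 2: correlated accepted proposals have similar gradients.* In the construction of $F_s$, choose $s$ so that $\tau=1/20$. Let $\Lambda=Q'\otimes\gamma$ and
$$d\Lambda^*=\exp(-\tau\langle D_1,\xi\rangle-\tau^2|D_1|^2/2)\,d\Lambda.$$
Under $\Lambda^*$, the vectors $Z_1'$ and $\xi+\tau D_1$ are independent standard Gaussians, independent of $Y_1$. Consider
$$\Gamma_1:=Z_1'-\tau(\xi+\tau D_1)=2b_X-\frac{Z_1+Z_2}{1+\rho}+(1-\tau^2)D_1.$$
Because $\tau\sqrt{1-\rho^2}=1-\rho$, this vector is uncorrelated with the noise in (4). Under $\Lambda^*$ it is therefore independent of $(Y_1,Y_2)$, with law $\mathcal N\{0,(1+\tau^2)I\}$.

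Let $v$ be the direction of $b(Y_1)-b(Y_2)$. Then $\mathbb E_{\Lambda^*}\exp(\langle\Gamma_1,v\rangle^2/8)\le\sqrt2$. Apply Markov's inequality under $\Lambda$, where $\langle\hat D_1,\xi\rangle$ is standard normal. For most triples this gives
$$\langle\Gamma_1,v\rangle^2\le K+8\tau\langle D_1,\xi\rangle+4\tau^2|D_1|^2\le(2\tau|D_1|+K)^2.$$

Define $\Gamma_2$ by exchanging the indices. By symmetry of $F_s$, the corresponding bound holds for $\Gamma_2$. Since $\Gamma_1-\Gamma_2=(1-\tau^2)\{b(Y_1)-b(Y_2)\}$, we get
$$(1-\tau^2)|b(Y_1)-b(Y_2)|\le2\tau(|D_1|+|D_2|)+K.$$
Using $|D_2|\le|D_1|+|b(Y_1)-b(Y_2)|$ and $\tau=1/20$, we find that most triples satisfy
$$|b(Y_1)-b(Y_2)|\le|D_1|/4+K.\tag{10}$$

*Step 3: the size of the gradient.* Define
$$k(y)=\inf\{|w-b(y)|:\ w\ne0,\ y+t\hat w\in G\text{ for some }t\in[\varepsilon,1]\}.$$
Before weighting, $Y_1$ given $(X,Y_2)$ is Gaussian with covariance $(1-\rho^2)I$. By (9), the vector $w=b(Y_2)$ is admissible in the infimum defining $k(Y_1)$ for most triples. Here and below a zero vector is replaced by a fixed unit vector, at an additive cost of one. Hence (10) and (3) give $k(Y)\le|D|/4+K$ for most pairs.

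Where $k(y)<\infty$, choose admissible $w(y)$ and $t(y)$ with $|w(y)-b(y)|\le k(y)+1$. Since $G$ is open, the choice can be made from a countable set, and hence measurably. Applying (8) to $h=t\hat w$ gives $\langle D,w(Y)\rangle\le K|w(Y)|$. Thus, for most pairs,
$$\langle D,b_Y\rangle\le K(1+|b_X|+|b_Y|)+|D|^2/4.$$

By symmetry of $F$, the same bound holds for $-\langle D,b_X\rangle$. Adding the two bounds gives $|D|^2\le Km$, where $m=1+|b_X|+|b_Y|$. Then (2) gives $m^2\le K(\sqrt{nm}+m)$. Consequently, for most pairs,
$$|b_X|+|b_Y|\le Kn^{1/3},\qquad|D|\le Kn^{1/6},\qquad\langle D,b_Y\rangle\le Kn^{1/3}.\tag{11}$$

*Step 4: the proximal step is close to the gradient step.* Let $E$ be the set of $y$ for which there are $w\ne0$ and $t\in[\varepsilon,1]$ with
$$|w|<Kn^{1/3},\qquad|w-b(y)|<Kn^{1/6},\qquad y-t\hat w\in G.$$
Apply (9) under $Q$, conditionally on $X$, with $v=-\hat b_X$. Together with (11), the choice $w=b_X$ shows that $Y\in E$ for most pairs.

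On $E$, select $w$ and $t$ as measurable functions of $y$ alone, and put $s_0=t/|w|\ge n^{-1/3}/K$. By (11), $\langle D,w\rangle\le\langle D,b_Y\rangle+|D||w-b_Y|\le Kn^{1/3}$. Applying (8) to $h=-s_0w$ gives, for most pairs,
$$\beta(Y,-s_0w)\le K+s_0\langle D,w\rangle\le Ks_0n^{1/3}.$$
By convexity, $\beta(Y,-sw)\le Ksn^{1/3}$ for every $s\le n^{-1/3}/K$.

The point $p_s(y)$ minimises $\beta(y,u-y)+|u-y+sb(y)|^2/s$ over $u$. Comparing it with $u=y-sw$ yields
$$\frac{|p_s(Y)-Y+sb_Y|^2}{s}\le\beta(Y,-sw)+s|w-b_Y|^2\le Ksn^{1/3}.$$

Finally, apply Lemma 3.1 with $\tilde b(y)=y-p_s(y)$. Its integrand is at most $K\sqrt s\,n^{1/6}$ for most pairs. Choosing first $\varepsilon$ and then $c(a,a')$ small enough gives $2\mathcal I\le a^2-a'$ for all $s\le c(a,a')n^{-1/3}$. ∎

## 4 Extremal examples

### 4.1 A randomly perturbed Gaussian density

**Theorem 4.1.** *Fix $a,\varepsilon\in(0,1)$ and $M\ge2$. There are constants $\ell,c,C>0$, depending only on these parameters, such that for all sufficiently large $n$ some positive log-concave density $\pi$ on $\mathbb R^n$ has the following properties.*

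1. *$\|\pi-\gamma\|_{TV}\le\varepsilon$.*
2. *At step size $\delta=\ell n^{-1/3}$, P-MALA has acceptance rate at least $a$ and $t_{\rm mix}(M,\varepsilon)\le Cn^{1/3}$.*
3. *At every step size $\delta>0$, both MALA and RWM have acceptance rate at most $Ce^{-cn\delta}+Cn^{-3}$ and $t_{\rm mix}(2,1/4)\ge cn$.*

In particular, the exponent in Theorem 3.1 is optimal for every pair of acceptance rates.

*Proof.* Constants may now depend on $a,\varepsilon,M$, and "whp" means with probability tending to one as $n\to\infty$. Fix a small $\kappa\in(0,1]$ and put $r=\sqrt{\kappa n}$ and $\theta=\log^2n$. Write $\mathcal B(x,r)$ for a Euclidean ball. Let $\Xi$ be a homogeneous Poisson process on $\mathbb R^n$ with intensity $\iota=\theta/\operatorname{vol}\mathcal B(0,r)$, and define
$$f(x)=\tfrac12\{r^2-\operatorname{dist}(x,\Xi)^2\}_+,\qquad U(x)=\tfrac12|x|^2+f(x).$$
This potential is convex, because
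$$U(x)=\max\Big[\tfrac12|x|^2,\ \sup_{z\in\Xi}\big\{\langle z,x\rangle+\tfrac12(r^2-|z|^2)\big\}\Big].$$
Let $V=\{f=0\}$, so that $\Pr(x\in V)=e^{-\theta}$ for each $x$. Almost everywhere outside $V$, the gradient $\nabla U(x)$ is the point of $\Xi$ nearest to $x$. We show that $V$ is too small to help MALA, but dense enough to determine the proximity mapping.

*Step 1: concentration over $\Xi$.* Let $\mu=\mathcal N(z_0,\sigma^2I)$ with $\sigma^2\ge n^{-1/2}$. Suppose that adding a point $z$ to $\Xi$ changes a bounded functional $\Phi$ by at most $L\mu\{\mathcal B(z,r)\}$. The Poisson Poincaré inequality bounds $\operatorname{Var}\Phi$ by the expected squared change, integrated against the intensity (Last and Penrose 2017, Ch. 18).

Two balls of radius $r$ with centres at distance $t$ share at most a fraction $(1-t^2/4r^2)_+^{n/2}\le e^{-t^2/8}$ of their volume. For independent $X,X'\sim\mu$, we therefore have
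$$\operatorname{Var}\Phi\le L^2\iota\int\mu\{\mathcal B(z,r)\}^2dz\le L^2\theta\,\mathbb Ee^{-|X-X'|^2/8}\le L^2\theta e^{-c\sqrt n}.\tag{12}$$

Write $\pi=w\gamma/\mathcal Z$, where $w=\theta^\kappa e^{-f}\le\theta$. For fixed $x$, the variable $T=\theta\{\operatorname{dist}(x,\Xi)/r\}^n$ is standard exponential, and $f=\frac{\kappa n}2\{1-(T/\theta)^{2/n}\}_+$. Monotonicity in $T$ and the inequalities $u-u^2/2\le1-e^{-u}\le u$ give, for large $n$,
$$\min(T,1)^\kappa\le w\le(2+2T)^\kappa.\tag{13}$$
Thus $\mathbb Ew\ge1-e^{-1}$ and $\mathbb Ew^2\le20$. By (12), whp $1/2\le\mathcal Z\le5$ and $\int w^2d\gamma\le25$. Consequently
$$\int|\phi|\,d\pi\le10\Big(\int\phi^2d\gamma\Big)^{1/2}\quad\text{for every measurable }\phi.\tag{14}$$

Moreover, $\|\pi-\gamma\|_{TV}\le\int|w-1|\,d\gamma$. By (13), the expectation of this integral vanishes as $\kappa\to0$, uniformly in large $n$. Using (12), we fix $\kappa$ so that whp
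$$\|\pi-\gamma\|_{TV}\le\min\{\varepsilon,(1-a)/4\}.\tag{15}$$

*Step 2: the acceptance rate of MALA.* For fixed $\delta$, consider
$$\Phi_\delta=\mathcal Z\alpha_M(\delta)=\iint\min\{\gamma(x)w(x)q(x,y),\ \gamma(y)w(y)q(y,x)\}\,dx\,dy.$$
We split its expectation into three parts. In the last two, we bound the minimum by the geometric mean. Let $\gamma_\delta$ be the density of $\mathcal N(0,\delta I)$.

(a) Pairs with $x\in V$ or $y\in V$ contribute at most $2\theta e^{-\theta}$.

(b) Suppose that $x,y\notin V$ have the same nearest point $z$. Then
$$\sqrt{q(x,y)q(y,x)}=\gamma_\delta(y-x)\,e^{-\delta|z|^2/8}.$$
By the arithmetic–geometric mean inequality and symmetry, these pairs contribute at most $\mathbb E\int w(x)e^{-\delta|x+v(x)|^2/8}\,d\gamma(x)$, where $x+v(x)$ is the point of $\Xi$ nearest to $x$. The law of $(w(x),v(x))$ does not depend on $x$. The contribution is thus at most $5(1+\delta/4)^{-n/2}$.

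(c) Suppose that the nearest points $x+v$ and $y+v'$ are distinct. Regard $T$ and $w$ as functions of the displacement. By the Mecke formula (Last and Penrose 2017, Ch. 4), the density of $(v,v')$ on this event is at most
$$\iota^2\exp\big[-\iota\operatorname{vol}\{\mathcal B(x,|v|)\cup\mathcal B(y,|v'|)\}\big]\le\iota^2e^{-T(v)/2-T(v')/2}.$$
Put $\nu(dv)=\iota e^{-T(v)/2}\sqrt{w(v)}\,dv$ and
$$g(x,y)=\int\big[\gamma(x)\,\gamma_\delta\{y-x+\tfrac\delta2(x+v)\}\big]^{1/2}\nu(dv).$$
These pairs contribute at most
$$\iint g(x,y)g(y,x)\,dx\,dy\le\iint g(x,y)^2\,dx\,dy=\iint e^{-\delta|v-v'|^2/32}\,\nu(dv)\,\nu(dv').$$
By (13), $\nu$ has mass at most $C$ and density at most $2\iota$. Splitting at $|v-v'|=r/2$ bounds the last integral by $Ce^{-\delta r^2/128}+C\theta2^{-n}$.

Altogether, $\mathbb E\Phi_\delta\le Ce^{-cn\delta}+Cn^{-3}$. Adding a point $z$ changes the integrand only when $x$ or $y$ lies in $\mathcal B(z,r)$. Hence (12) applies with $\mu=\gamma$ and $L=2\theta$. Chebyshev's inequality and a union bound show that whp
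$$\alpha_M(\delta)\le Ce^{-cn\delta}+Cn^{-3}\tag{16}$$
on a grid of mesh $n^{-5}$ in $[1/n,100]$.

On this interval $\alpha_M$ is $Cn^{3/2}$-Lipschitz. This follows from (1), Pinsker's inequality for Gaussians, (14), and $|\nabla U(x)|\le|x|+r$. So (16) holds on the whole interval. It is trivial for $\delta\le1/n$. For $\delta\ge100$,
$$\alpha_M(\delta)\le\pi(|y|>2\sqrt n)+\sup_xq\{x,\mathcal B(0,2\sqrt n)\}\le Ce^{-cn}.$$
Thus whp (16) holds for all $\delta$ simultaneously.

*Step 3: slow mixing of MALA and RWM.* Let $\mathcal E=\int|Y-X|^2dF$. For MALA, (14) gives $\int|Y-X|^4dF\le Cn^2\min(\delta,1)^2$. Here we use $F\le Q$ when $\delta\le1$, and the marginal bounds on $F$ otherwise. Cauchy–Schwarz and (16) then give $\mathcal E\le C$.

For RWM, (14) gives $O(h)\le\pi(|\langle x,\hat h\rangle|\ge|h|/2)\le Ce^{-|h|^2/16}$. This implies both $\mathcal E\le C$ and the stated acceptance bound.

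In either case, some coordinate $i$ has mean squared jump at most $C/n$. The stationary lazy chain is reversible. The spectral theorem and the inequality $1-\lambda^t\le t(1-\lambda)$ give
$$\mathbb E\big(X^{(t)}_i-X^{(0)}_i\big)^2\le Ct/n,$$
which is the Markov type inequality of Ball (1992).

Let $m$ be the median of $x_i$. By (14), $\pi(|x_i-m|\le c_0)\le1/16$ for an absolute constant $c_0>0$. Start the chain from $\pi$ conditioned on $\{x_i\le m\}$. At time $t$ it lies in $\{x_i>m\}$ with probability at most $1/8+Ct/n$. This proves Property 3 of the theorem.

*Step 4: the proximity mapping.* Let $\mu=\mathcal N(0,n^{-1/2}I)$. By (12), $\mu(V)\ge e^{-\theta}/2$ except with probability at most $n^{-4}$. Gaussian concentration (Ledoux 2001) gives
$$\mu(V)\,\mu\{x:\operatorname{dist}(x,V)>n^{-1/5}\}\le\exp(-n^{1/10}/4).$$
Since $\Xi$ is stationary, it follows that $\Pr\{\operatorname{dist}(x,V)>n^{-1/5}\}\le n^{-3}$ for every $x$, once $n$ is large.

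Take $\delta=\ell n^{-1/3}$ with $\ell\le1$, and let $x_0=x/(1+\delta/2)$. The point $p_\delta(x)$ minimises $(\frac12+\frac1\delta)|u-x_0|^2+f(u)$. Because $f$ is non-negative and vanishes on $V$,
$$|p_\delta(x)-x_0|\le\operatorname{dist}(x_0,V).$$
Now put $\rho=\sqrt{1-\delta}$ and $u(x)=\{p_\delta(x)-x_0\}/\sqrt\delta$. Then
$$p_\delta(x)=\rho x+\sqrt\delta\,\{\chi x+u(x)\}$$
for a scalar $0\le\chi\le\delta^{3/2}$. By Fubini's theorem and Markov's inequality, whp
$$\gamma(|u|>n^{-1/40})\le1/n.\tag{17}$$

Let $Q^*$ be the symmetric law of $(X,Y)$ with $Y=\rho X+\sqrt\delta Z^*$, where $X,Z^*\sim\gamma$ are independent. By (1) and (17),
$$1-\alpha_P(\delta)\le2\|Q-Q^*\|_{TV}\le2\|\pi-\gamma\|_{TV}+\ell^{3/2}+o(1).$$
In view of (15), we can fix $\ell$ so that $\alpha_P(\delta)\ge a$.

*Step 5: fast mixing of P-MALA.* Realise $Q^*$ by drawing $W\sim\gamma$ and then drawing $X,Y$ independently from $\mathcal N\{\sqrt\rho\,W,(1-\rho)I\}$. For a constant $\eta\in(0,1)$, let $\mathcal H$ be the event
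$$w(X)\ge\eta,\qquad\max(|X|,|\langle X,Z^*\rangle|)\le\sqrt{n/\eta},\qquad\max(|u(X)|,|\langle u(X),Z^*\rangle|)\le1.$$
On this event,
$$\frac{dQ}{dQ^*}=\frac{w(X)}{\mathcal Z}\exp\big\{\langle\chi X+u(X),Z^*\rangle-\tfrac12|\chi X+u(X)|^2\big\}\ge c_\eta>0.$$

We claim that whp $Q^*(\mathcal H^c\mid W)\le C_0\eta$, with $C_0$ absolute, outside a set of values of $W$ of measure $O(1/n)$. We check the three conditions in turn.

- By (13), $\Pr\{w(x)<\eta\}\le\eta$. Since $1-\rho\ge n^{-1/2}$, we may apply (12) to the conditional law of $X$. Fubini's theorem and Markov's inequality then bound the conditional failure probability by $2\eta$ outside a set of measure $1/n$.
- Outside a set of measure $1/n$, we have $\big||W|^2-n\big|\le n^{2/3}$. There $\mathbb E(|X|^2\mid W)\le2n$. The conditional mean of $\langle X,Z^*\rangle$ is $\rho(1-\rho)(|W|^2-n)/\sqrt\delta$, which is at most $\sqrt n$ in absolute value. By the Gaussian Poincaré inequality, its conditional variance is at most an absolute multiple of $n$. Markov's inequality handles the second condition.
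- By (17) and a Gaussian tail bound, the third condition fails with total probability at most $2/n$. Its conditional failure probability therefore exceeds $\eta$ on a set of measure at most $2/(\eta n)$.

Set $\varepsilon_0=\varepsilon/(2M)$ and $\lambda=(\varepsilon_0/20)^2$. Let $A$ be any set with $\varepsilon_0<\pi(A)\le1/2$. By (14), both $\gamma(A)$ and $\gamma(A^c)$ are at least $4\lambda$. The function $\psi(W)=Q^*(X\in A\mid W)$ has mean $\gamma(A)$ and is $\sqrt{2/\delta}$-Lipschitz.

The set $\mathcal S=\{\lambda<\psi<1-\lambda\}$ has Gaussian measure at least $c\sqrt\delta$. This is clear if $\gamma(\mathcal S)\ge\lambda$. Otherwise $\{\psi\le\lambda\}$ and $\{\psi\ge1-\lambda\}$ each have measure at least $2\lambda$. They are at distance at least $\sqrt{\delta/8}$, so the Gaussian isoperimetric inequality gives the bound.

Choose $\eta=\lambda/(8C_0)$. We have $F\ge c_\eta Q^*$ wherever $\mathcal H$ holds for both $(X,Y)$ and $(Y,X)$. Given $W\in\mathcal S$, the event $\{X\in A,\ Y\notin A\}$ has probability $\psi(1-\psi)\ge\lambda/2$. Therefore
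$$F(A\times A^c)\ge c_\eta\,\frac\lambda4\,\{\gamma(\mathcal S)-O(1/n)\}\ge c\sqrt\delta.$$

We finish with Corollary 1.5 of Lovász and Simonovits (1993). If the stationary flow of a lazy reversible chain out of every such $A$ is at least $\phi\{\pi(A)-\varepsilon_0\}$, then its distance from $\pi$ after $t$ steps, from any law bounded by $M\pi$, is at most $M\varepsilon_0+M(1-\phi^2/2)^t$. Taking $\phi=c\sqrt\delta$ gives $t_{\rm mix}(M,\varepsilon)\le Cn^{1/3}$.

All the required events hold whp, so a suitable realisation of $\Xi$ exists for every large $n$. ∎

### 4.2 A Gaussian density with a flat top

A proximal step uses a subgradient at its destination. The next example flattens the potential just inside the shell that carries the mass. This weakens the proximal drift and leaves the gradient on the shell unchanged.

**Theorem 4.2.** *Let $U(x)=\frac12\max(|x|^2,r^2)$ with $r^2=n+n^{2/3}$. For each $a\in(0,1)$ there are $c(a),C(a)>0$ such that, for all sufficiently large $n$,*
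$$\delta_M(a)\ge c(a)\,n^{-1/3},\qquad\delta_P(a)\le C(a)\,n^{-2/3}.$$

In particular, the exponent in Theorem 3.2 is optimal.

*Proof.* Under $\pi$, the variable $u=(|X|^2-r^2)/2$ has density proportional to $(1+2u/r^2)^{n/2-1}e^{-u_+}$ on $(-r^2/2,\infty)$. The integral of this function over $u<0$ is $r^2/n\le2$. At $u=n^{1/3}v$ with $v>0$, the function is at most $e^{-v/2}$ and converges to $e^{-v}$. Hence
$$v(X)=\frac{|X|^2-r^2}{2n^{1/3}}$$
converges in law to a standard exponential variable.

For MALA with $\delta=\ell n^{-1/3}$ and $|X|>r$, the proposal is $Y=(1-\delta/2)X+\sqrt\delta\,\xi$ with $\xi\sim\gamma$. Expanding $|Y|^2$ shows that $v(Y)-v(X)$ converges in law to $\mathcal N(-\ell/2+\ell^2/8,\ \ell)$. When both points lie outside the ball of radius $r$, the log acceptance ratio is
$$\delta(|X|^2-|Y|^2)/8=\ell\{v(X)-v(Y)\}/4.$$
Thus $\liminf_n\alpha_M(\ell n^{-1/3})\to1$ as $\ell\to0$, which proves the first bound.

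For P-MALA, $|x|\ge r$ implies $|p_\delta(x)|\ge r$. Indeed, the gradient vanishes inside the ball, so a proximal point there would equal $x$. A non-central chi-squared law increases stochastically with its non-centrality parameter. For a unit vector $e_1$, Chebyshev's inequality therefore gives
$$Q\big(|X|\ge r,\ |Y|^2\le r^2+n\delta/4\big)\le\Pr\big(|re_1+\sqrt\delta\,\xi|^2\le r^2+n\delta/4\big)\le\frac C{n\delta}+\frac Cn.$$
For fixed $L>0$ and uniformly over $\delta\ge8Ln^{-2/3}$, it follows that
$$\alpha_P(\delta)\le\pi(v<0)+\pi(v>L)+o(1)=e^{-L}+o(1).$$
Taking $L>\log(1/a)$ proves the second bound. ∎

## 5 Conclusion

Over all log-concave targets, replacing the gradient step by an exact proximal step can enlarge the usable step size by a factor of order $n^{2/3}$, and by no more. It can also reduce the step size by a factor of order $n^{1/3}$. That reduction always suffices to retain any fixed acceptance rate below the square of the rate of MALA. A step size tuned for MALA therefore cannot always be reused for P-MALA, and Theorem 3.2 gives the worst-case correction.

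The two general bounds concern step sizes in stationarity. We have proved a separation of mixing times only for the target of Theorem 4.1, and we do not claim that its gradient or proximity mapping is cheap to evaluate. It remains open whether a comparable gain occurs for a standard statistical model with a fast proximity mapping, and whether the condition $a'<a^2$ in Theorem 3.2 can be removed.
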